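# Recurrence, Transience and the Scan Order in Gibbs Sampling with Improper Posteriors

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 60J05; secondary 60J10, 62F15, 65C05

*Key words and phrases.* Capacity, Functional Compatibility, Null Markov Chains, Scan Order, Time-Inhomogeneous Markov Chains

## Abstract

Strictly positive, functionally compatible conditional densities define a Gibbs sampler even when the function that generates them is not integrable. The systematic scan chain is then null recurrent or transient. We ask whether this type is determined by the conditionals or can be changed by the order of the updates. For stationary scans that use every coordinate and are chosen independently of the draws, the conditionals determine the type, through a capacity criterion. This covers all systematic, random and random permutation scans. Without stationarity the conclusion fails in both directions. We construct an improper target on a countable product of three factors for which all stationary scans are transient, although a predetermined sequence of sweeps in the orders (1,2,3) and (1,3,2) is recurrent. A second target has the two types interchanged. In both examples, the gaps between the sweeps made in the order (1,3,2) tend to infinity. The capacity criterion is applied to a one-way random effects model with an improper posterior.

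## 1. Introduction

Let $g(x_1,\ldots,x_m)$ be a positive function whose integral over any single coordinate is finite. Normalizing $g$ in each coordinate produces conditional densities $f_1,\ldots,f_m$, which Hobert and Casella (1995) call *functionally compatible*. They prove that the Gibbs sampler which cycles through $f_1,\ldots,f_m$ is positive recurrent exactly when $g$ is integrable. When $g$ is an improper posterior, the chain is either null recurrent or transient.

The difference matters. For a Harris recurrent chain, ratios of Monte Carlo sums converge to ratios of integrals against $g$ (Meyn and Tweedie 1993, Theorem 17.3.2), so a single run recovers $g$ up to a constant. A transient chain supplies only finitely many draws from each set of finite mass.

The integrability criterion makes no reference to the order of the updates. *Is the distinction between recurrence and transience also independent of that order?* For arbitrary conditionals it is not.

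**Example 1.** Let $f_1$, $f_2$ and $f_3$ be $\mathrm N(2(x_2-x_3),1)$, $\mathrm N(x_1,1)$ and $\mathrm N(x_2,1)$. A sweep in the order (1,2,3) leaves $x_2-x_3$ standard normal, so the chain forgets its starting value after two sweeps and is positive recurrent. In the order (1,3,2), the first coordinate satisfies
$$x_1^{(t+1)}=2x_1^{(t)}-2x_1^{(t-1)}+\text{Gaussian noise}.$$
The characteristic roots have modulus $\sqrt2$. Hence the variance grows geometrically, and $|x_1^{(t)}|\to\infty$ by the Borel–Cantelli lemma. These conditionals are not functionally compatible.

In Section 2, we show that functional compatibility rules out this behavior for all *stationary* scans, that is, stationary sequences of indices that use every coordinate and are independent of the draws. No mixing or moment condition is required. All such scans are recurrent if a capacity defined by $g$ vanishes, and all are transient otherwise (Theorem 2).

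One might expect the same conclusion for any predetermined sequence of complete sweeps, since every update preserves the measure with density $g$. Section 3 shows that this is false already for $m=3$. For suitable targets on $\{0,1,2,\ldots\}^3$, exchanging the last two updates in a set of sweeps whose gaps tend to infinity turns a transient sampler into a recurrent one, or a recurrent sampler into a transient one (Theorem 3). Section 4 applies the capacity criterion to two posteriors from Hobert and Casella (1995). We close this section with a discussion of earlier work.

For proper targets, Chlebicka, Łatuszyński and Miasojedow (2025) prove that the systematic and random scans either all have a spectral gap or all lack one. Mak and Hobert (2026) extend this to other cycles and mixtures of Gibbs steps. One step in our Theorem 1 is the telescoping estimate for products of projections that underlies this work (Badea, Grivaux and Müller 2011).

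The closest predecessor of Theorem 2 is the comparison, under a sector condition, between the capacities of a time-homogeneous chain on a countable space and those of its symmetrization (Gaudillière and Landim 2014). Our comparison needs neither a countable space nor a Markovian scan. Halberstam and Hutchcroft (2020) also exploit stationarity in time, in a study of collisions of random walks on $\mathbb Z^2$.

Time dependence is known to change the type in other settings. Łatuszyński, Roberts and Rosenthal (2013) give a transient Gibbs sampler whose selection probabilities depend on the current state. Amir, Benjamini, Gurel-Gurevich and Kozma (2020), Huang and Kumagai (2016), and Li and Park (2026) change the type of a random walk by varying conductances edge by edge. The reversing measure changes with time in those examples, as it does in Parrondo's games (Pyke 2002), and Amir et al. (2020, Section 7) single out the case of a common invariant measure as a separate problem. In Theorem 3 the invariant measure is fixed, there are only two sweep kernels, and each choice between them applies to the whole state space at once.

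The construction uses the idea that bounded changes of conductance can compound along a hierarchy. That idea goes back to Lyons (1987) and Benjamini (1991); see also Ding and Peres (2013).

## 2. Stationary Scans

### 2.1. The Problem

Let $A=A_1\times\cdots\times A_m$ carry the measure $\mu=\mu_1\times\cdots\times\mu_m$, where each $A_i$ is a Borel subset of a Euclidean space and $\mu_i$ is Lebesgue or counting measure. Throughout, $g:A\to(0,\infty)$ is measurable and $0<\int g\,d\mu_i<\infty$ for every $i$ and every value $x_{-i}$ of the other coordinates. Put
$$f_i=\frac{g}{\int g\,d\mu_i},\qquad \pi(dx)=g(x)\,\mu(dx).$$
Let $P_i$ be the kernel that redraws coordinate $i$ from $f_i$. It preserves $\pi$, and on $L^2(\pi)$ it is the orthogonal projection onto the functions that do not depend on $x_i$. Norms and inner products refer to $L^2(\pi)$.

A *scan* is a sequence $s=(s_1,s_2,\ldots)$ in $\{1,\ldots,m\}$ in which every index occurs infinitely often. The corresponding chain obtains $X_t$ from $X_{t-1}$ through $P_{s_t}$. Write $\mathbf P^s_x$ for its law when $X_0=x$, and put $\mathbf P^s_\pi=\int \mathbf P^s_x\,\pi(dx)$.

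A scan may also be drawn in advance from a law $\nu$. It is *stationary* if $\nu$ is shift invariant. Periodic scans and sequences of independent uniform permutations become stationary when they are started at a uniformly chosen phase. The original phase has positive probability, so almost sure statements about stationary scans apply to them.

**Definition 1.** A scan, deterministic or random, is *recurrent* if, from every starting point, each set $B$ with $\pi(B)>0$ is almost surely visited infinitely often. It is *transient* if $A$ is a countable union of sets each of which, from every starting point, is almost surely visited only finitely often.

**Definition 2.** For $\phi\in L^2(\pi)$ and $\pi(B)<\infty$, let
$$\mathcal E(\phi)=\sum_{i=1}^m\|\phi-P_i\phi\|^2,\qquad \operatorname{cap}(B)=\inf\{\mathcal E(\phi):\phi\in L^2(\pi),\ \phi\ge1\text{ on }B\}.$$

The capacity depends on $g$ and not on any scan. Positivity of $g$ is used through the following fact.

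**Lemma 1.** *Fix a scan $s$. If a tail event of $(X_t)$ has $\mathbf P^s_x$-probability zero for one $x$, then it has probability zero for every $x$.*

*Proof.* Take $t$ so large that $s_1,\ldots,s_t$ contains every index. The first $t$ draws have a strictly positive joint density, and $X_t$ consists of the latest draw of each coordinate. So the law of $X_t$ has the same null sets as $\mu$, whatever the starting point. Now apply the Markov property at time $t$. □

### 2.2. Hitting Probabilities and Capacity

The next estimate holds for every scan.

**Theorem 1.** *Let $\pi(B)<\infty$ and $W=\mathbf P^s_\pi(X_t\in B\text{ for some }0\le t<T)$. Given $\ell\ge1$, let $N$ be the number of $t\in\{0,\ldots,T-\ell\}$ for which $s_{t+1},\ldots,s_{t+\ell}$ contains every index. Then, for every $\phi\in L^2(\pi)$ with $\phi\ge1$ on $B$,*
$$\frac{N}{4m\ell^2}\operatorname{cap}(B)\le W\le 2\|\phi\|^2+2T\mathcal E(\phi).\tag{2.1}$$

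*Proof.* Let $u_t(x)$ be the probability, given $X_t=x$, of being in $B$ at one of the times $t,\ldots,T-1$, and let $u_T=0$. These functions are bounded and integrable. For $t<T$ put
$$v_t=P_{s_{t+1}}u_{t+1},\qquad d_t=I_B\,(1-v_t),\qquad r_t=u_{t+1}-v_t.$$
Then $u_t=v_t+d_t$ and $u_t-u_{t+1}=d_t-r_t$. Since $\int r_t\,d\pi=0$, we have $W=\int u_0\,d\pi=\sum_t\int d_t\,d\pi$. Moreover,
$$\|u_t\|^2-\|v_t\|^2=\int_B(1-v_t^2)\,d\pi=2\int d_t\,d\pi-\|d_t\|^2,\qquad \|u_{t+1}\|^2-\|v_t\|^2=\|r_t\|^2.$$
Subtracting and summing over $t$ gives
$$\|u_0\|^2+\sum_{t<T}\left(\|d_t\|^2+\|r_t\|^2\right)=2W.\tag{2.2}$$

The function $r_t$ is orthogonal to the range of $P_{s_{t+1}}$. The Cauchy–Schwarz inequality and (2.2) therefore give
$$W\le\sum_t\langle\phi,d_t\rangle=\langle\phi,u_0\rangle+\sum_t\langle\phi-P_{s_{t+1}}\phi,r_t\rangle\le\left(\|\phi\|^2+T\mathcal E(\phi)\right)^{1/2}(2W)^{1/2},$$
which is the upper bound.

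Now let $t$ be one of the $N$ times in the statement. Given $i$, choose $k\in[t,t+\ell-1]$ with $s_{k+1}=i$. Then $v_k$ is in the range of $P_i$, and $u_t-v_k=d_k+\sum_{j=t}^{k-1}(d_j-r_j)$. Hence
$$\|u_t-P_iu_t\|^2\le\|u_t-v_k\|^2\le2\ell\sum_{j=t}^{t+\ell-1}\left(\|d_j\|^2+\|r_j\|^2\right).$$
Since $u_t=1$ on $B$, we have $\operatorname{cap}(B)\le\mathcal E(u_t)$. Sum over $i$ and over the $N$ values of $t$. Each $j$ lies in at most $\ell$ windows, so (2.2) gives the lower bound. □

### 2.3. Recurrence versus Transience

For a stationary law $\nu$, consider the measure $Q=\nu(ds)\,\mathbf P^s_\pi(dX)$ on pairs consisting of a scan and a path. It is invariant under the map $S$ that shifts both sequences. For $Q(D)<\infty$, define
$$\operatorname{esc}(D)=Q\Big(D\setminus\bigcup_{t\ge1}S^{-t}D\Big).$$
The following facts are standard. Part (iii) is a form of Maharam's recurrence theorem (Aaronson 1997, Section 1.1).

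**Lemma 2.** *Let $D$ and $F$ have finite $Q$-measure.*

*(i) $T^{-1}Q(\bigcup_{t<T}S^{-t}D)\to\operatorname{esc}(D)$.*

*(ii) $\operatorname{esc}(D)=0$ if and only if almost every point of $D$ returns to $D$ infinitely often.*

*(iii) If $\operatorname{esc}(F)=0$ and almost every point of $D$ visits $F$, then $\operatorname{esc}(D)=0$.*

*Proof.* Decomposition according to the last visit before $T$ gives
$$Q\Big(\bigcup_{t<T}S^{-t}D\Big)=\sum_{k<T}Q\Big(D\setminus\bigcup_{t=1}^kS^{-t}D\Big),$$
and (i) follows. For each $t$, the points whose final visit to $D$ is at time $t$ form a set of measure $\operatorname{esc}(D)$. This gives (ii). For (iii), note that
$$Q\Big(\bigcup_{t<T}S^{-t}D\Big)\le Q\Big(\bigcup_{t<T+k}S^{-t}F\Big)+T\,Q\Big(D\setminus\bigcup_{t\le k}S^{-t}F\Big).$$
Divide by $T$, and let $T\to\infty$ and then $k\to\infty$. □

Let $p_\ell$ be the $\nu$-probability that $s_1,\ldots,s_\ell$ contains every index. It is positive for large $\ell$. Averaging (2.1) over $\nu$ and using Lemma 2(i), we obtain
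$$\frac{p_\ell}{4m\ell^2}\operatorname{cap}(B)\le\operatorname{esc}(\{X_0\in B\})\le2\operatorname{cap}(B).\tag{2.3}$$

**Theorem 2.** *For $g$ as in Section 2.1, exactly one of the following holds.*

*(a) Every set of finite $\pi$-measure has capacity zero, and every stationary scan is recurrent.*

*(b) Every set with $0<\pi(B)<\infty$ has positive capacity, and every stationary scan is transient. In fact, from any starting point, each set of finite $\pi$-measure is almost surely visited only finitely often.*

*Proof.* Fix a stationary law $\nu$. Suppose first that $\operatorname{cap}(B)=0$ for some $B$ with $0<\pi(B)<\infty$. By (2.3) and Lemma 2(ii), for almost every $s$ there is a starting point from which $B$ is almost surely visited infinitely often. Lemma 1 extends this to all starting points. Lemma 2(iii) now shows that $\operatorname{esc}(D)=0$ for every $D$ of finite measure.

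Take $D=\{X_0\in B'\}$, where $0<\pi(B')<\infty$. Then (2.3) gives $\operatorname{cap}(B')=0$, and the argument just used shows that $B'$ is visited infinitely often from every starting point. Since $\pi$ is $\sigma$-finite, (a) holds.

Suppose instead that every set of finite positive measure has positive capacity. Fix such a set $B$, let $G$ be the event that $B$ is visited infinitely often, and put $\psi(s,x)=\mathbf P^s_x(G)$. The set $F=G\cap\{X_0\in B\}$ has $\operatorname{esc}(F)=0$. By Lemma 2, almost every point of
$$D=F\cap\{\psi(s,X_0)\le1-\delta\}$$
returns to $D$ infinitely often. But $\psi(S^ts,X_t)\to1$ almost everywhere on $G$, by Lévy's zero-one law. Thus $Q(D)=0$ for all $\delta>0$. This means that $\psi\in\{0,1\}$ for almost all $(s,x)$ with $x\in B$.

By Lemma 1, for almost every $s$ the function $\psi(s,\cdot)$ is identically 0 or identically 1. Let $\Sigma$ be the set of scans for which it is identically 1. Then $S^{-1}\Sigma\subset\Sigma$, so $\Sigma$ is invariant up to a $\nu$-null set. If $\nu(\Sigma)>0$, then $\nu(\cdot\mid\Sigma)$ is a stationary law for which $\operatorname{esc}(\{X_0\in B\})=0$, contradicting (2.3). Hence $\nu(\Sigma)=0$, and (b) holds. □

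The chain of Hobert and Casella (1995) records only the end of each systematic sweep. It is clearly transient in case (b). In case (a) it is Harris recurrent, as one sees by taking $D=\{X_0\in B',\,s_1=1\}$ in the proof.

## 3. Scans That Reverse the Type

The construction has three steps. We first study a walk whose conductances respond to its own progress. We then show that a Gibbs sampler with a predetermined scan can imitate this walk. Finally, we join infinitely many such pieces. Standard facts about effective resistance can be found in Lyons and Peres (2016, Chapter 2).

### 3.1. Threshold Networks

**Definition 3.** Fix $K>0$. A *threshold network* is a finite, connected, simple, bipartite graph whose vertices are linearly ranked. The lowest vertex is the *input* and the highest is the *output*. Each edge has a conductance $c(e)>0$ and a *label* $\lambda(e)\in(0,1)$. Each vertex other than the output has a *setting* $\theta(v)\in(0,1)$, different from all labels. Put
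$$c_\theta(e)=\begin{cases}c(e)&\text{if }\lambda(e)<\theta,\\ c(e)/K&\text{if }\lambda(e)>\theta.\end{cases}$$
The *record walk* starts at the input and stops at the output. In continuous time, it crosses each incident edge $e$ at rate $c_\theta(e)$, where $\theta$ is the setting of the highest vertex visited so far.

Let $L$ be the total time that the record walk spends at the input, and put $\Gamma=EL$, which is finite and positive. Let $R$ be the effective resistance between input and output for the conductances $c$. A walk that always used $c$ would have $\Gamma=R$. For the record walk, the ratio of these quantities can be arbitrarily large or small, however close $K$ is to 1.

**Lemma 3.** *Let $K>1$ and $\epsilon>0$.*

*(a) There is a threshold network with $R\le\epsilon$ and $P(L\le1/\epsilon)\le\epsilon$.*

*(b) There is a threshold network with $R\ge1/\epsilon$ and $EL\le\epsilon$.*

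*Proof.* For the moment allow any $K>0$. Given a network $\mathcal N$ with quantities $L,\Gamma,R$, we build a network $\mathcal N^{(J)}$ with two parallel branches. Join a new input $a$ to vertices $a_1$ and $a_1'$ by edges of resistance $R$. For $1\le j<J$, place a copy $\mathcal N_j$ of $\mathcal N$ from $a_j$ to $a_{j+1}$, and a copy $\mathcal N_j'$ from $a_j'$ to $a_{j+1}'$. The output is $a_J=a_J'$. The graph is simple and bipartite, and its resistance is $JR/2$.

The ranks alternate between the branches. Counting each copy without its output, and keeping the ranking inside each copy, they increase in the order
$$a,\ \mathcal N_1,\ \mathcal N_1',\ \mathcal N_2,\ \mathcal N_2',\ \ldots.$$
The labels run through one branch and then the other. Map the labels and settings of each copy increasingly into an interval of its own. Arrange these disjoint intervals, and the labels of the two new edges, in the order
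$$aa_1,\ \mathcal N_1,\ldots,\mathcal N_{J-1},\ aa_1',\ \mathcal N_1',\ldots,\mathcal N_{J-1}'.$$
Give $a$ a setting above all labels.

The *phase* of a copy is the period during which the highest visited vertex is a non-output vertex of that copy. If a phase occurs, it begins at the input $y$ of the copy. It ends when the walk reaches the output of the copy, or passes back through $a$ and reaches the first higher-ranked vertex $y'$ of the other branch.

The conductances on the route from $y$ through $a$ to $y'$ do not change during the phase. Let $r$ be the resistance of this route from $y$ to $a$, and $r'$ its resistance from $a$ to $y'$. The order of the labels gives the following values.

| Phase | $y$ | $y'$ | $r$ | $r'$ |
|---|---|---|---|---|
| $\mathcal N_j$ | $a_j$ | $a_j'$ | $jR$ | $KjR$ |
| $\mathcal N_j'$ | $a_j'$ | $a_{j+1}$ | $jR$ | $(j+1)R$ |

With its backward excursions from $y$ deleted, the walk moves as the record walk of $\mathcal N$. Independently of that motion, backward excursions reaching $y'$ occur at rate $1/(r+r')$ per unit of time spent at $y$. The phase therefore ends by such an excursion with probability $\Psi(r+r')$, where
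$$\Psi(\rho)=1-Ee^{-L/\rho}\sim\Gamma/\rho\qquad(\rho\to\infty).$$
Excursions from $a$ reach $y'$ at rate $1/r'$ per unit of time spent at $a$. Hence the expected time at $a$ during the phase is $r'\Psi(r+r')$.

Put $\alpha_j=\Psi((1+K)jR)$ and $\beta_j=\Psi((2j+1)R)$. Let $q_j$ and $q_j'$ be the probabilities that the phases of $\mathcal N_j$ and $\mathcal N_j'$ occur. Then $q_1=1/2$ and
$$q_j'=1-q_j(1-\alpha_j),\qquad q_{j+1}=q_j(1-\alpha_j)+q_j'\beta_j=(1-\delta_j)q_j+\beta_j,$$
where $\delta_j=\alpha_j+\beta_j-\alpha_j\beta_j$. We have $\sum\delta_j=\infty$ and $\beta_j/\delta_j\to(1+K)/(3+K)$. It follows that $q_j\to(1+K)/(3+K)$ and $q_j'\to2/(3+K)$. The expected time at $a$ in the two phases with index $j$ is therefore
$$q_j\,KjR\,\alpha_j+q_j'\,(j+1)R\,\beta_j\longrightarrow\frac{1+K}{3+K}\,\Gamma .$$
The initial holding time at $a$ has mean $R/2$. Consequently
$$\lim_{J\to\infty}\frac{\Gamma(\mathcal N^{(J)})}{R(\mathcal N^{(J)})}=\frac{2+2K}{3+K}\cdot\frac{\Gamma}{R}.\tag{3.1}$$
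Start from a single edge and iterate. By (3.1), $\Gamma/R$ can be made arbitrarily large if $K>1$, and arbitrarily small if $K<1$.

Now fix $K>1$. In a network with parameter $1/K$, replace $(c,\lambda,\theta)$ by $(Kc,1-\lambda,1-\theta)$. This gives a network with parameter $K$ that has the same record walk and has resistance $R/K$. Thus $\Gamma/R$ can also be made arbitrarily small with parameter $K$. Multiplying all conductances by a constant rescales $L$ and $R$ by the same factor, so (b) follows.

For (a), take a network with $R=\epsilon$ and $\Gamma$ large. Multiply its conductances by $J$ and put $J$ copies in series, with ranks and label intervals increasing along the series. The resistance is again $\epsilon$. Let $L^*$ be the time spent at the new input.

Killing the walk at rate one at the input amounts to attaching an absorbing vertex by a unit resistor. In every phase, the resistance back to that vertex is at most $1+\epsilon$. The excursion argument above gives
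$$Ee^{-L^*}\le\left(Ee^{-L/(J(1+\epsilon))}\right)^J\longrightarrow e^{-\Gamma/(1+\epsilon)}.$$
Since $P(L^*\le1/\epsilon)\le e^{1/\epsilon}Ee^{-L^*}$, it suffices to take $\Gamma$ and then $J$ large. □

### 3.2. Imitating the Record Walk

For the rest of Section 3, let $A=\{0,1,2,\ldots\}^3$ and $o=(0,0,0)$. Points of $A$ are called *cells*. A *fiber* is obtained by fixing two coordinates and letting the remaining one vary. A *line* is a fiber contained in the plane $x_3=0$, so it has direction 1 or 2.

A *schedule* is a sequence $\omega_1,\omega_2,\ldots$ of zeros and ones. Sweep $t$ is made in the order (1,2,3) if $\omega_t=0$ and in the order (1,3,2) if $\omega_t=1$. Under every schedule, the updates of coordinates 1 and 2 alternate.

**Definition 4.** A *configuration* consists of a finitely supported function $g:A\to[0,\infty]$, a line $z$ not containing $o$, and a cell $p\in z$, subject to the following conditions.

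1. The cell $p$ has infinite weight, and no other cell does.
2. The two fibers through $p$ other than $z$ contain no further cell of the support.
3. Some sequence of cells of finite positive weight leads from $o$ to $z$, with consecutive cells on a common line.

The Gibbs sampler is defined on the support, with the convention that an update in a fiber containing $p$ moves to $p$. In the other fibers, each possible move, including staying put, has probability bounded below. Hence, from any cell connected to $z$, the time until an update is made along $z$ has exponential tails, uniformly over schedules. In particular, the chain started at $o$ is absorbed at $p$.

Given a threshold network with vertices $v_1<\cdots<v_{M+1}$ and parameters $\xi,n>1$, we *extend* the configuration as follows. All "new" coordinate values are distinct and exceed those in the old support. They may be taken as large as we wish.

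- Assign $z$ to $v_1$. To every other vertex assign a line whose fixed planar coordinate is new. Since the graph is bipartite, we can give adjacent vertices lines of different directions.
- For each edge $e$, give weight $c(e)$ to the cell $x_e$ where the lines of its endpoints cross.
- Let $y_e$ be $x_e$ with its third coordinate replaced by a new value, and give it weight $c(e)\xi^{\lambda(e)}$.
- Put a *trap* on the line of each $v_j$. The trap of $v_1$ is $p$, and the other traps have a new value of the free coordinate. The trap of $v_j$ gets weight $n^j$ for $j\le M$, and infinite weight for $j=M+1$.

The result is a configuration whose distinguished line and cell belong to $v_{M+1}$. The line $z$ is the only fiber that contains both old and new cells of the support.

The traps make the elapsed time reveal the highest vertex visited. The cells $y_e$ allow the schedule to impose the setting of that vertex.

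**Lemma 4.** *Let a configuration, an integer $b\ge1$ and a number $\delta>0$ be given. For each of the two conclusions below, there are a threshold network and a value of $\xi$ with the following property. For all sufficiently large $n$, there is a schedule, with $\omega_t=0$ unless $b$ divides $t$, under which the extended chain started at $p$ satisfies that conclusion.*

*(a) $R\le\delta$, and the chain visits $o$ with probability greater than $1-\delta$.*

*(b) $R\ge1/\delta$, and with probability greater than $1-\delta$ the chain never visits an old cell other than $p$.*

*Proof.* A *trial* is the part of the path from a departure from a trap to the next arrival at a trap. Call it *regular* if it ends at the first update after the departure that is made along a line of the network. Each trial is regular with probability $1-O(1/n)$. There are two kinds of trials.

An *old trial* begins with a move from $p$ to another old cell of $z$. Let $C>0$ be the total weight of those cells. A regular old trial ends at $p$. Given the past, each old trial visits $o$ with probability at least some $\eta>0$ that depends only on the original configuration. Indeed, take a shortest sequence as in condition 3. The trial can begin at its last cell, leave $z$ at the next planar update, and follow the sequence back to $o$. It then uses only fibers that the extension has not changed.

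An *edge trial* begins with a move to some $x_e$, say in sweep $t$. Suppose that the next update is of coordinate 3. Let $D\ge0$ be the number of consecutive updates of that coordinate which result in $y_e$. Then $D$ is geometric with mean $\xi^{\lambda(e)}$. Updates of coordinates 1 and 2 have no effect at $y_e$, so the chain is at $x_e$ just after the update of coordinate 3 in sweep $t+D$.

A regular edge trial either crosses $e$ or returns to the trap that it left. Inspection of the two sweep orders shows when it returns:

- after a departure in direction 1, exactly when $\omega_t=1$ and $\omega_{t+D}=0$;
- after a departure in direction 2, exactly when $\omega_t=0$ and $\omega_{t+D}=1$.

If $\omega$ is periodic and $t$ is uniform over a period, both events have probability $E\omega_t-E\omega_t\omega_{t+D}$.

For a setting $\theta$, put $H=\lceil\xi^\theta\rceil$. Define the periodic schedule $\omega^\theta$ by
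$$\omega^\theta_t=1\iff b\mid t\ \text{ and }\ \lfloor t/(bH)\rfloor\text{ is even}.$$
Its mean is $1/(2b)$. Let $h(d)$ be the average of $\omega^\theta_t\omega^\theta_{t+d}$ over $t$. The probability of crossing $e$, in either direction, is
$$\rho(e,\theta)=1-\frac1{2b}+Eh(D).\tag{3.2}$$
The mean of $h$ over its period $2bH$ is $1/(4b^2)$, and
$$h(d)=\frac{I(b\mid d)}{2b}\Big(1-\frac d{bH}\Big)\qquad(0\le d\le bH).$$

Let $\xi\to\infty$. If $\lambda(e)<\theta$, then $D/H\to0$ in probability and $D$ becomes uniform modulo $b$. So $Eh(D)\to1/(2b^2)$. If $\lambda(e)>\theta$, then $ED/H\to\infty$, and the total variation distance of $D$ modulo $2bH$ from the uniform law tends to zero. So $Eh(D)\to1/(4b^2)$. Put
$$\kappa=1-\frac1{2b}+\frac1{2b^2},\qquad K=\frac{\kappa}{\kappa-1/(4b^2)}>1.$$
With this value of $K$, we have shown that
$$c(e)\rho(e,\theta)\longrightarrow\kappa\,c_\theta(e)\qquad(\xi\to\infty).\tag{3.3}$$

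Now use the schedule
$$\omega_t=\omega_t^{\theta(v_j)}\quad\text{for }n^{j-1/2}<t\le n^{j+1/2},\quad j=1,\ldots,M,\tag{3.4}$$
with $\omega_t=0$ at all other times. Lemma 5 in the Appendix shows that, as $n\to\infty$, the sequence of trials converges in total variation to the following *ideal sequence*.

All trials in the ideal sequence are regular. At the current vertex, an incident edge is selected with probability proportional to $c(e)$. At $v_1$, an old trial competes with weight $C$. A selected edge is crossed with probability $\rho(e,\theta)$, where $\theta$ is the setting of the highest vertex visited. The sequence stops at $v_{M+1}$.

Run the ideal sequence in continuous time, selecting edges at rates $c(e)/\kappa$ and old trials at rate $C/\kappa$. By (3.3), its limit as $\xi\to\infty$ moves as the record walk. Thus, when $n\to\infty$ and then $\xi\to\infty$, the number of old trials converges in law to a variable $Z$ which, given $L$, is Poisson with mean $CL/\kappa$.

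For (b), use Lemma 3(b) to obtain $R\ge1/\delta$ and $EZ<\delta$.

For (a), choose $k$ with $(1-\eta)^k<\delta/2$. Use Lemma 3(a) to obtain $R\le\delta$ and $P(Z<k)<\delta/2$. The probability that $k$ old trials occur and all miss $o$ is at most $(1-\eta)^k$.

In both cases the conclusion follows on taking $\xi$ and then $n$ large. □

### 3.3. Construction

**Theorem 3.** *For each statement below, there are a function $g:\{0,1,2,\ldots\}^3\to(0,\infty)$ and a deterministic schedule $\omega$ for which it holds. The function $g$ is summable along every fiber but not summable. The sweeps $t_1<t_2<\cdots$ that $\omega$ makes in the order $(1,3,2)$ satisfy $t_{k+1}-t_k\to\infty$.*

*(a) Every stationary scan is transient, but the scan defined by $\omega$ is recurrent.*

*(b) Every stationary scan is recurrent, but the scan defined by $\omega$ is transient.*

*Proof.* We construct configurations $(g_k,z_k,p_k)$, times $T_k$ divisible by $2^{k+1}$, and the schedule up to $T_k$. The first two coordinates of $p_k$ will exceed $k$. The chain starts at $o$.

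Put $\Lambda_k=\{0,\ldots,k-1\}^3$. In case (a), let $G_k$ be the event that $o$ is visited during sweeps $T_{k-1}+1,\ldots,T_k$. In case (b), let it be the event that $\Lambda_k$ is not visited during those sweeps. We arrange that, under $g_k$,
$$P(G_j)>1-2^{2-j}\quad(1\le j\le k),\qquad P(\text{the chain is at }p_k\text{ after sweep }T_k)>1-2^{-k}.\tag{3.5}$$

To begin, give weight 1 to $o$ and to $o'=(0,1,0)$, and infinite weight to $p_0=(1,1,0)$. Let $z_0$ be the line through $o'$ and $p_0$. Take $T_0=2$ and $\omega_1=\omega_2=0$.

At stage $k\ge1$, first give positive weights, with total at most $2^{-k}$, to the cells of $\Lambda_k$ that still have weight zero. Call these cells *fillers*. None lies in a fiber through $p_{k-1}$, so we still have a configuration.

Next extend it by the corresponding part of Lemma 4, with $b=2^k$, $\delta=4^{-k}$, $n\ge k$, and new coordinates greater than $k$. This defines $(g_k,z_k,p_k)$. Write $R_k$ for the resistance of the network used. Start the schedule given by the lemma after sweep $T_{k-1}$.

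If the fillers are light enough and $n$ is large enough, these two changes alter the law of the first $T_{k-1}$ sweeps by an arbitrarily small amount. The finitely many strict inequalities from stage $k-1$ therefore persist. Lemma 4 and the eventual absorption at $p_k$ then give (3.5) for every sufficiently large $T_k$.

*The limit.* The weight of each cell is eventually constant, positive and finite. Call the limit $g$. A fiber fixes at least one of the first two coordinates, so it receives cells from only finitely many extensions. The fillers have total weight at most 1. Hence $g$ is summable along fibers, and its conditionals are the limits of those of $g_k$. The traps make its total mass infinite. After $T_{k-1}$, the order (1,3,2) is used only at multiples of $2^k$, which gives the condition on the gaps.

The probability of each finite path converges as $k\to\infty$, so the laws on finite time intervals converge in total variation. Thus $P(G_j)\ge1-2^{2-j}$ under $g$, and almost surely all but finitely many $G_j$ occur.

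In case (b), each cell is therefore visited finitely often. In case (a), $o$ is visited infinitely often. So is any other given cell, because after each visit to $o$ it is reached at the end of the next complete sweep with probability bounded below. Lemma 1 extends both conclusions to all starting points. By Theorem 2, it remains to examine $\operatorname{cap}(\{o\})$.

*The capacity is positive in case (a).* Let $\phi\in L^2(\pi)$ with $\phi(o)\ge1$. For a line $v$, let $\bar\phi(v)$ be the $\pi$-average of $\phi$ on $v$. If the edge $e$ joins the lines $v$ and $w$, then
$$c(e)\big(\bar\phi(v)-\bar\phi(w)\big)^2\le2g(x_e)\sum_{i=1}^2\big(\phi(x_e)-P_i\phi(x_e)\big)^2.$$
Sum over the edges of the $k$th network and apply Dirichlet's principle. This gives
$$|\bar\phi(z_k)-\bar\phi(z_{k-1})|\le\sqrt{2R_k\mathcal E(\phi)}\le2^{-k}\sqrt{2\mathcal E(\phi)}.$$
Also $\bar\phi(z_k)^2\le\|\phi\|^2/\pi(z_k)\to0$. Hence $|\bar\phi(z_0)|\le\sqrt{2\mathcal E(\phi)}$.

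Since $g(o)=g(o')=1$, consecutive terms of the list
$$\phi(o),\qquad P_2\phi(o)=P_2\phi(o'),\qquad\phi(o'),\qquad P_1\phi(o')=\bar\phi(z_0)$$
differ by at most $\sqrt{\mathcal E(\phi)}$. Therefore $1\le(3+\sqrt2)\sqrt{\mathcal E(\phi)}$, and $\operatorname{cap}(\{o\})>0$.

*The capacity is zero in case (b).* Let $U$ be the voltage on the $k$th network, equal to 1 at the input and 0 at the output. Define $\phi$ to be 1 on the cells that were old in the $k$th extension. On the trap of $v$, let it equal $U(v)$. On $x_e$ and $y_e$, let it be the average of $U$ over the endpoints of $e$. Set $\phi=0$ off the support of $g_k$.

We assign a constant to each fiber. The line of a vertex $v$ of the $k$th network gets $U(v)$. On any other fiber that meets the support of $g_k$, the function $\phi$ is constant on the intersection, and we use that value. All remaining fibers get 0. A mean minimizes squared error, so $\mathcal E(\phi)$ is at most the $g$-weighted sum of the squared deviations of $\phi$ from these constants.

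The support of $g_k$ contributes $1/(2R_k)$ to this sum. Cells from later extensions contribute nothing, since each fiber through such a cell either equals $z_k$ or misses the support of $g_k$. Later fillers contribute at most $3\cdot2^{-k}$. Thus $\operatorname{cap}(\{o\})\le4^{-k}+3\cdot2^{-k}$ for every $k$. □

## 4. A Gibbs Sampling Application

Theorem 2 allows a single family of test functions to settle the type of all stationary scans. We illustrate this with models in which one coordinate is a variance $\sigma^2$ with an inverted gamma conditional.

Suppose that, given the other coordinates, $\sigma^2$ is distributed as $V/\chi^2_k$, where $V>0$ is a function of those coordinates. Suppose also that, for some constant $C$,
$$\pi(v\le\log V\le v+1)\le C\qquad\text{for all real }v.\tag{4.1}$$
*Then every stationary scan is recurrent.*

To see this, write $\log\sigma^2=\log V-Y$. The image of $\pi$ under $(\log V,Y)$ is a product measure whose second factor is the law of $\log\chi^2_k$. Hence $\pi(|\log\sigma^2|\le n)\le2Cn$ for positive integers $n$.

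Let $F$ be 1-Lipschitz, equal to 1 on $[-1,1]$, and zero outside $[-2,2]$. The function $\phi_n=F(n^{-1}\log\sigma^2)$ is in $L^2(\pi)$ and is changed only by the update of $\sigma^2$. Since $V$ does not depend on $\sigma^2$,
$$\mathcal E(\phi_n)\le\big\|\phi_n-F(n^{-1}\log V)\big\|^2\le8Cn\cdot\frac{E(\log\chi^2_k)^2}{n^2}\longrightarrow0.$$
So $\{|\log\sigma^2|\le1\}$ has capacity zero, and Theorem 2(a) applies.

Consider the one-way model $y_{ij}=\beta+u_i+\epsilon_{ij}$ of Hobert and Casella (1995, Section 4). There are $k$ groups of size $J$, the effects are $\mathrm N(0,\sigma^2)$, the errors are $\mathrm N(0,\sigma_\epsilon^2)$, and the prior is $1/(\sigma^2\sigma_\epsilon^2)$. Assume that the within-group sum of squares is positive. Remove the null set $\{u_1=0\}$, so that all conditionals are defined everywhere.

Here $V=\mathbf u'\mathbf u$. Integrating out $\beta$, $\sigma_\epsilon^2$ and $\sigma^2$ leaves a density for $\mathbf u$ proportional to
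$$V^{-k/2}\Big(\min_\beta\sum_{i,j}(y_{ij}-\beta-u_i)^2\Big)^{-(kJ-1)/2}.$$
The minimum is at least the within-group sum of squares. The set $\{V\le e^{v+1}\}$ has volume proportional to $e^{kv/2}$. Therefore (4.1) holds.

The same argument covers their Example 2, which has three normal observations, not all equal, and a flat prior on $(\mu,\sigma^2)$. There $V=\sum_i(y_i-\mu)^2$, $k=1$, and the marginal density of $\mu$ is proportional to $V^{-1/2}$.

In their simulations, the first of these chains appears stable, while the second reaches a variance of about $10^{65}$. Both are nevertheless recurrent, and they remain so under every stationary scan.

## 5. Concluding Remarks

For strictly positive, functionally compatible conditionals, recurrence is a property of $g$ as long as the scan is stationary and independent of the draws. Theorem 3 shows that stationarity cannot be replaced by the existence of limiting frequencies. In its scans, every finite pattern of updates has the same limiting frequency as in the systematic scan, and the convergence is uniform over the starting time.

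Three coordinates are necessary for a reversal by complete sweeps. When $m=2$, a sequence of sweeps is the alternating scan with some updates performed twice in a row. Omitting the first draw of each such pair leaves the alternating chain, so recurrence is preserved. Each omitted state has the same conditional law as the next retained one. The conditional Borel–Cantelli lemma and Theorem 2(b) then show that transience is preserved too.

The use of counting measure in Theorem 3 is inessential, since making $g$ constant on unit cubes gives examples with Lebesgue densities. The targets are specially constructed, however, and we do not claim that a reversal occurs for the models of Section 4.

Two questions remain open here. The first is which conditions on $g$ guarantee that all sequences of complete sweeps have the same type. The second is how quickly the gaps $t_{k+1}-t_k$ can grow while still permitting a reversal, since our proof gives no rate.

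## References

Aaronson, J. (1997), *An Introduction to Infinite Ergodic Theory*, Providence: American Mathematical Society.

Amir, G., Benjamini, I., Gurel-Gurevich, O., and Kozma, G. (2020), "Random Walk in Changing Environment," *Stochastic Processes and their Applications*, **130**, 7463–7482.

Badea, C., Grivaux, S., and Müller, V. (2011), "The Rate of Convergence in the Method of Alternating Projections," *Algebra i Analiz*, **23**(3), 1–30.

Benjamini, I. (1991), "Instability of the Liouville Property for Quasi-Isometric Graphs and Manifolds of Polynomial Volume Growth," *Journal of Theoretical Probability*, **4**, 631–637.

Chlebicka, I., Łatuszyński, K., and Miasojedow, B. (2025), "Solidarity of Gibbs Samplers: The Spectral Gap," *The Annals of Applied Probability*, **35**; arXiv:2304.02109.

Ding, J., and Peres, Y. (2013), "Sensitivity of Mixing Times," *Electronic Communications in Probability*, **18**; arXiv:1304.0244.

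Gaudillière, A., and Landim, C. (2014), "A Dirichlet Principle for Non Reversible Markov Chains and Some Recurrence Theorems," *Probability Theory and Related Fields*, **158**, 55–89.

Halberstam, N., and Hutchcroft, T. (2020), "Collisions of Random Walks in Dynamic Random Environments," arXiv:2009.13951.

Hobert, J. P., and Casella, G. (1995), "Functional Compatibility, Markov Chains and Gibbs Sampling with Improper Posteriors," Technical Report BU-1280-M, Biometrics Unit, Cornell University.

Huang, R., and Kumagai, T. (2016), "Stability and Instability of Gaussian Heat Kernel Estimates for Random Walks among Time-Dependent Conductances," *Electronic Communications in Probability*, **21**; arXiv:1506.02193.

Łatuszyński, K., Roberts, G. O., and Rosenthal, J. S. (2013), "Adaptive Gibbs Samplers and Related MCMC Methods," *The Annals of Applied Probability*, **23**, 66–98.

Li, R., and Park, J. (2026), "Recurrence and Transience of Random Walks in Monotonically Changing Environments," arXiv:2609.28848.

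Lyons, R., and Peres, Y. (2016), *Probability on Trees and Networks*, New York: Cambridge University Press.

Lyons, T. (1987), "Instability of the Liouville Property for Quasi-Isometric Riemannian Manifolds and Reversible Markov Chains," *Journal of Differential Geometry*, **26**, 33–66.

Mak, X., and Hobert, J. P. (2026), "Extensions of the Solidarity Principle of the Spectral Gap for Gibbs Samplers to Their Blocked and Collapsed Variants," arXiv:2601.06745.

Meyn, S. P., and Tweedie, R. L. (1993), *Markov Chains and Stochastic Stability*, London: Springer-Verlag.

Pyke, R. (2002), "On Random Walks and Diffusions Related to Parrondo's Games," arXiv:math/0206150.

## 6. Appendix

We justify the limit used in the proof of Lemma 4. For each trial, record whether it is regular, whether it is old, which edge it uses if it is not old, and the trap at which it ends.

**Lemma 5.** *Fix the configuration, the network, $b$ and $\xi$, and use the schedule (3.4). As $n\to\infty$, the law of the recorded sequence converges in total variation to that of the ideal sequence.*

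*Proof.* All crossing probabilities in (3.2) are positive, so the ideal sequence almost surely reaches $v_{M+1}$ after finitely many trials. By Scheffé's lemma, it is enough to show that the probability of each prescribed finite list of regular trials converges to its ideal probability. We use induction on the length of the list.

Each sweep contains exactly one update in the direction of the line of $v_i$. The number of such updates needed to leave its trap is geometric, with mean of order $n^i$. This number is independent of the past and of the cell to which the chain then moves. That cell is chosen in proportion to its weight, as in the ideal sequence. The durations of regular trials have exponential tails, uniformly in $n$ and in the schedule.

Suppose that the first $k$ trials are as prescribed, that they end at $v_i$, and that the highest vertex visited is $v_j$, where $j\le M$. Let $t$ be the sweep in which the next trial begins. Up to a bounded error, $t$ is the sum of $k$ durations and $k+1$ waiting times. All these waiting times have means of order at most $n^j$, and at least one has mean of order exactly $n^j$. Hence, outside an event whose probability tends to zero,
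$$n^{j-1/4}<t<n^{j+1/4},$$
and the whole of the next trial takes place while the schedule agrees with $\omega^{\theta(v_j)}$.

The period of $\omega^{\theta(v_j)}$ does not depend on $n$, and the mean of the last waiting time tends to infinity. So, given the path through the first $k$ trials, $t$ is asymptotically uniform modulo that period. It is also independent of the selected cell and of $D$.

The next trial is regular with probability tending to one. If it is old, it therefore ends at $p$ with probability tending to one. If it selects $e$, its probability of crossing tends to $\rho(e,\theta(v_j))$, by (3.2). This completes the induction. □
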